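\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Two-player $\Hinf$ control with a nested information constraint:\\
equivalence with semidefinite programming and\\ an exponential lower bound for Riccati formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
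\maketitle

\begin{abstract}
The $\Hinf$ problem with a $2\times2$ block-lower-triangular plant and controller is shown to contain every strict linear matrix inequality (LMI). An LMI with $\nu$ matrix entries is converted into a stable plant with $O(\nu)$ states that meets the standard regularity assumptions. The LMI is feasible exactly when some structured controller achieves a closed-loop norm below one, and a solution can be recovered from any such controller. It follows that, for rational data, deciding the two-player problem exactly is polynomial-time equivalent to semidefinite feasibility. It also follows, unconditionally, that no finite formula made of arithmetic, sign tests and eigenvalue problems (such as uncoupled Riccati equations) returns a suboptimal controller for every feasible $n$-state plant, unless the eigenvalue problems or the controller have dimension exponential in $n$. Both conclusions also hold for state feedback.
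\end{abstract}

\section{Introduction}\label{sec:intro}

A centralized $\Hinf$ controller can be obtained from two algebraic Riccati equations (AREs)~\cite{dgkf} or from a linear matrix inequality (LMI)~\cite{ga}. The first method is the more explicit, since each ARE is an eigenvalue problem of twice the dimension of the plant. This paper asks whether such a method can exist once the controller is divided between two players.

The plant is the continuous-time system
\begin{equation}\label{plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w,
\end{equation}
with $x\in\R^n$. Each of $x$, $u$, $y$ has two parts, and $A$, $B_2$, $C_2$ are block-lower-triangular. The first player chooses $u_1$ from $y_1$, and the second chooses $u_2$ from $y_1$ and $y_2$. The performance level is scaled to $\gamma=1$.

\paragraph{Two-player $\Hinf$ problem (TPP).} Find a proper real rational controller $u=\mathcal Ky$ such that
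\begin{enumerate}[\bf({R}1)]
\item the closed loop is internally stable;
\item the closed-loop map from $w$ to $z$ has $\Hinf$ norm less than $1$;
\item $\mathcal K_{12}=0$.
\end{enumerate}
Such a controller is called \emph{admissible}. A plant that has one is called \emph{feasible}.

For the $\Htwo$ norm, the Riccati method survives the constraint (R3). Uncoupled AREs suffice for state feedback~\cite{swigart,shah}, and uncoupled AREs followed by linear equations suffice for output feedback~\cite{ll,tanaka}. For the $\Hinf$ norm, Scherer~\cite{scherer} found an exact LMI test. He argued informally that a Riccati solution is out of reach, even for state feedback. Lessard~\cite{lessard} then expressed the minimum-entropy controller through the two classical AREs and a further \emph{coupled} pair, and reported that a simple iteration solves this pair quickly. This leaves two questions. Can the pair be decoupled, as it can for the $\Htwo$ norm? And is TPP any easier than a general LMI?

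Both questions receive negative answers below. Earlier negative results concern other information structures. Blondel and Tsitsiklis~\cite{bt} proved NP-hardness of nonconvex decentralized problems with bounded static gains, and Megretski~\cite{megretski} showed that an optimal diagonal Youla parameter may be an irrational function. By contrast, TPP is convex, and controllers of order $2n$ always suffice~\cite{scherer}.

Several tools are borrowed. Galois theory was used to rule out exact algorithms by Bajaj~\cite{bajaj} and by Bannister et al.~\cite{bdeg}, whose computation trees are essentially the model adopted here. The high algebraic degree of semidefinite programs is studied in~\cite{nrs}. Repeated squaring with $2\times2$ blocks is due to Khachiyan (see~\cite{pk,ramana}), and was combined with duality by Tarasov and Vyalyi~\cite{tv}.

Section~\ref{sec:main} states the results, and Section~\ref{sec:compare} applies them to the coupled AREs. The plants are built in Section~\ref{sec:construct}, and the proofs are completed in Section~\ref{sec:proof}.

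\paragraph{Matrices.} The symbols $\prec$ and $\preceq$ refer to the semidefinite order, $\|\cdot\|$ is the spectral norm, $\rho$ is the spectral radius, and $\ip{M}{N}=\tr M^\tp N$. A matrix is \emph{antistable} if all its eigenvalues have positive real part. As in~\cite{lessard}, $E_1=\bmat{I&0}^\tp$, $E_2=\bmat{0&I}^\tp$ and $E^i=E_iE_i^\tp$, with dimensions given by context.

\paragraph{LMIs.} Let $\MM$ be the algebra of real block-diagonal matrices with block dimensions $d_1,\dots,d_r\ge2$. An \emph{LMI of size} $\nu=\sum_\ell d_\ell^2$ is a linear space $\LL\subset\MM$ of symmetric matrices, given by a spanning set. A \emph{solution} is a positive definite element of $\LL$. Every strict inequality $M_0+\sum_i x_iM_i\succ0$ has this form: take the span of $\diag(M_0,I_2)$ and the $\diag(M_i,0)$, and write any scalar block $a$ as $aI_2$.

\section{Main results}\label{sec:main}

An \emph{output-feedback plant} is a plant~\eqref{plant} that satisfies the assumptions of~\cite{dgkf,lessard}:
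\begin{enumerate}[\bf({A}1)]
\item $(A,B_1)$ is stabilizable and $(C_1,A)$ is detectable;
\item $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable;
\item $D_{12}^\tp C_1=0$ and $D_{12}^\tp D_{12}=I$;
\item $D_{21}B_1^\tp=0$ and $D_{21}D_{21}^\tp=I$.
\end{enumerate}
A \emph{state-feedback plant} satisfies (A1)--(A3), has $y=x$, and has a block-diagonal $B_1$.

Put $Q=C_1^\tp C_1$, $R=B_1B_1^\tp$ and $(F_0,F_1,F_2)=(0,E^1,I)$. Let $B_{22}$ be the lower right block of $B_2$, and define
\begin{align*}
\Ric_j(Z)&=AZ+ZA^\tp+Z(Q-C_2^\tp F_jC_2)Z+R-B_2(I-F_j)B_2^\tp,\qquad j=0,1,2,\\
\Ric_s(Z)&=A_{22}Z+ZA_{22}^\tp+ZQ_{22}Z+R_{22}-B_{22}B_{22}^\tp .
\end{align*}
The known existence test is recalled first.

\begin{thm}[Scherer {\cite[Theorem~2 and Section~3]{scherer}}]\label{thm:scherer}
An output-feedback plant is feasible if and only if there are $Z_0\succ Z_1\succ Z_2\succ0$ with $\Ric_j(Z_j)\prec0$ for $j=0,1,2$. A state-feedback plant is feasible if and only if there are $Z_s\succ0$ and $Z_0\succ\diag(0,Z_s)$ with $\Ric_0(Z_0)\prec0$ and $\Ric_s(Z_s)\prec0$. In both cases, feasibility is equivalent to an explicit strict LMI of polynomial size, formed from the plant by matrix products and kernel bases.
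\end{thm}

The state-feedback test in~\cite{scherer} has one more variable, $\hat Z$, which can be set to zero when $B_1$ is block-diagonal.

\paragraph{Riccati formulas.} A \emph{Riccati formula of size $s\ge2$} is a finite computation tree with real inputs and arbitrary real constants. Each node does one of three things:
\begin{enumerate}[(a)]
\item it performs an arithmetic operation;
\item it branches on the sign of a computed number;
\item it obtains the real and imaginary parts of all eigenvalues, in lexicographic order, of a computed real matrix of dimension at most $s$.
\end{enumerate}
The number of nodes is not restricted, and the tree may depend on the dimensions of the plant in any way.

Such a formula can solve linear equations of any dimension, including Lyapunov and Sylvester equations, and can take square roots. It can solve any ARE whose Hamiltonian $H$ has dimension at most $s$: once the eigenvalues are known, the stable invariant subspace is the kernel of a known real polynomial in $H$. The coefficients of one ARE may depend on the solutions of earlier ones. Thus the centralized $\Hinf$ solution~\cite{dgkf} and the two-player $\Htwo$ solution~\cite{ll} are Riccati formulas of size $2n$.

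\begin{thm}\label{thm:embed}
For every LMI $\LL$ of size $\nu$, there are an output-feedback plant with $n=27\nu$ states and a state-feedback plant with $n=54\nu$ states, each with the following properties.
\begin{enumerate}[(i)]
\item The plant is feasible if and only if $\LL$ has a solution.
\item A Riccati formula of size $2(n+n_K)$ computes a solution of $\LL$ from $\LL$ and any admissible controller of order at most $n_K$.
\item A Riccati formula of size $2$ computes the plant from $\LL$. All signal dimensions depend only on $\nu$ and are at most $3n$.
\end{enumerate}
These formulas have only rational constants. If $\LL$ has rational data, then rational plants with the same state dimensions and property~(i) can be computed in polynomial time. The output-feedback plant is stable, and its unstructured problem is always feasible.
\end{thm}

\emph{Semidefinite feasibility} is the problem of deciding, for rational symmetric $M_i$, whether $M_0+\sum_ix_iM_i\succeq0$ has a real solution.

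\begin{thm}\label{thm:complete}
Deciding whether a rational output-feedback plant is feasible is polynomial-time equivalent to semidefinite feasibility. So is the same question for rational state-feedback plants. Each reduction makes a single query.
\end{thm}

\begin{thm}\label{thm:noformula}
Let $k\ge3$. Consider output-feedback plants with $n=108(2k+1)$ states, or state-feedback plants with $n=216(2k+1)$ states, with the partitions and signal dimensions of Theorem~\ref{thm:embed}(iii). Suppose a Riccati formula of size $s$ returns an admissible controller of order at most $n_K$ for every feasible plant of these dimensions. Then
\[
\max\{s,\;2(n+n_K)\}\ \ge\ 2^k .
\]
\end{thm}

Intermediate values of $n$ are reached by appending decoupled stable states that are neither driven nor penalized. The constants have not been optimized.

\paragraph{More players.} The test in~\cite{scherer} is a strict LMI for any number of nested players. By Theorem~\ref{thm:embed}, all of those feasibility problems reduce in polynomial time to two-player state feedback. The same holds for any robust control test that is a strict LMI of polynomial size.

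\paragraph{Scope.} Theorem~\ref{thm:complete} concerns exact decisions, and does not assert NP-hardness. Theorem~\ref{thm:noformula} concerns the construction of a controller by a formula that, like the one in~\cite{dgkf}, works however close the prescribed level is to the optimum. It does not exclude an iteration whose length depends on that margin.

\section{Comparison with the coupled Riccati method}\label{sec:compare}

Theorem~2 of~\cite{lessard} has two conditions. Condition (C1) asks that the classical AREs have stabilizing solutions $X,Y\succeq0$ with $\rho(XY)<1$. Condition (C2) asks for a mutually stabilizing solution $\hat X\succeq X$, $\hat Y\succeq Y$ of the coupled pair, with $\rho(\hat XY)<1$ and $\rho(X\hat Y)<1$. When both hold, that theorem gives an admissible controller of order $2n$ whose matrices are rational functions of the plant and of $X,Y,\hat X,\hat Y$. A formula for $(\hat X,\hat Y)$ therefore yields a formula for a controller, and Theorem~\ref{thm:noformula} applies with $n_K=2n$.

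\begin{cor}\label{cor:C2}
Let $n=108(2k+1)$ with $k\ge15$, so that $2^k>6n$. Any Riccati formula that returns a pair satisfying \textup{(C2)} for every feasible output-feedback plant of the dimensions in Theorem~\ref{thm:noformula} has size at least $2^k$.
\end{cor}

So the coupled pair cannot be replaced by any finite cascade of linear equations and AREs of subexponential dimension. The difficulty lies entirely in (C2): the output-feedback plants constructed below always satisfy (C1), with $\rho(XY)=\frac12$.

The iteration in~\cite{lessard} starts from the $\Htwo$ solution and solves the two coupled AREs in turn. Any fixed number of passes is a Riccati formula of size $2n$. Hence, for the dimensions in Corollary~\ref{cor:C2}, no fixed number of passes produces an admissible controller for all feasible plants. This is consistent with the fast convergence reported in~\cite{lessard}, which was measured on random plants at twice the optimal level.

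\section{Construction of the plants}\label{sec:construct}

The LMI is first turned into a problem of separating subspaces by a quadratic form. This becomes a Riccati inequality with an upper and a lower bound on the unknown. The plants are then chosen so that Theorem~\ref{thm:scherer} imposes exactly this inequality and these bounds.

\paragraph{Nine subspaces.} Define orthogonal projections $p_1,p_2,p_3\in\MM$ as follows. In block number $\ell$, with standard basis $f_1,\dots,f_{d_\ell}$, their ranges are spanned respectively by
\[
\{f_1\},\qquad\{f_1+\ell f_2,\ f_3+f_4,\ f_5+f_6,\dots\},\qquad\{f_2+f_3,\ f_4+f_5,\dots\},
\]
where vectors with an index above $d_\ell$ are omitted.

These projections generate the algebra $\MM$ (compare Davis~\cite{davis}). Indeed, block $\ell$ of $p_1p_2p_1$ is $f_1f_1^\tp/(1+\ell^2)$, so a polynomial in $p_1p_2p_1$ isolates $f_1f_1^\tp$ in any single block. Applying $p_2$ and $p_3$ alternately shows that $f_1$ is a cyclic vector for that block. The generated algebra is closed under transposition, so it contains every rank-one matrix of the block.

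In $\MM^3\cong\R^{3\nu}$, let
\begin{gather*}
\VV_1=\{(m_1,m_2,m_3):m_1+m_2+m_3=0\},\\
\VV_2=\{(m,m,m):\tr m=0\},\qquad
\VV_3=\{(m,m,m):m\in\LL^\perp\},
\end{gather*}
where $\LL^\perp$ is the orthogonal complement in $\MM$. Let $\VV_4,\dots,\VV_9$ be the six subspaces obtained by placing $\MM p_j$ or $\MM(I-p_j)$ in position $j$ and zero elsewhere, for $j=1,2,3$. Call a symmetric bilinear form $\Theta$ on $\MM^3$ \emph{separating} if it is negative definite on each of $\VV_1,\VV_2,\VV_3$ and positive definite on each of $\VV_4,\dots,\VV_9$.

\begin{lem}\label{lem:sep}
$\LL$ has a solution if and only if a separating form exists. A solution can be computed from any separating form by solving linear equations.
\end{lem}

\begin{proof}
Suppose no separating form exists. Then the linear space of tuples
\[
(-\Theta|_{\VV_1},\,-\Theta|_{\VV_2},\,-\Theta|_{\VV_3},\,\Theta|_{\VV_4},\dots,\Theta|_{\VV_9})
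\]
misses the open cone of positive definite tuples. By the separation theorem there are operators $W_i\succeq0$ on $\MM^3$, not all zero, with $\ran W_i\subset\VV_i$ and
\[
W:=W_1+W_2+W_3=W_4+\dots+W_9\ne0 .
\]
The second expression shows that $W=\diag(\Omega_1,\Omega_2,\Omega_3)$, where $\Omega_j$ commutes with right multiplication by $p_j$. The first shows that $W$ preserves $\VV_1^\perp=\{(m,m,m)\}$, so all the $\Omega_j$ equal one operator $\Omega$. It commutes with every right multiplication. Hence $\Omega m=Nm$, where $N=\Omega(I)$ is nonzero and positive semidefinite. For $L\in\LL$,
\[
3\ip NL=\ip{W(I,I,I)}{(L,L,L)}=0,
\]
because $W_1$ and $W_2$ annihilate $(I,I,I)$ and $W_3$ annihilates $(L,L,L)$. So $L$ is not positive definite.

Conversely, let $\Theta$ be separating. If $I\in\LL$, then $I$ is a solution. Otherwise the trace does not vanish identically on $\LL^\perp$. The form
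\[
\theta(m,m')=\tfrac13\Theta\bigl((m,m,m),(m',m',m')\bigr)
\]
is negative definite on $\LL^\perp$ and on the traceless matrices. Maximize $\theta(v,v)$ over $v\in\LL^\perp$ with $\tr v=1$. The Lagrange conditions are linear, and provide $L\in\LL$ and $\lambda\in\R$ with
\[
\theta(v,m)=\ip Lm+\lambda\tr m\qquad\text{for all }m\in\MM .
\]
Here $\lambda=\theta(v,v)<0$. Writing $m=tv+m_0$ with $t=\tr m$ gives
\begin{equation}\label{elim}
\theta(m,m)=\lambda t^2+2t\ip L{m_0}+\theta(m_0,m_0)\le2(\tr m)\ip Lm .
\end{equation}
This step is a rank-one case of the elimination lemma~\cite{ga}.

It remains to show that $L\succ0$. Fix a unit vector $g$ in block $\ell$, and let $\mathcal N=\{gf^\tp:f\in\R^{d_\ell}\}\subset\MM$. The trace of $\Theta$ on $\mathcal N^3$ is computed in two ways. Since $\mathcal N$ is invariant under right multiplication, $\mathcal N^3$ is an orthogonal sum of subspaces of $\VV_4,\dots,\VV_9$, so the trace is positive. But $\mathcal N^3$ is also the orthogonal sum of a subspace of $\VV_1$ and $\{(m,m,m):m\in\mathcal N\}$. By~\eqref{elim}, the trace is therefore at most
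\[
\sum_i\theta(gf_i^\tp,gf_i^\tp)\le2\sum_i(f_i^\tp g)(g^\tp Lf_i)=2g^\tp Lg .
\]
Thus every block of $L$ is positive definite.
\end{proof}

\paragraph{A Riccati inequality between two bounds.} Regard $\R^{27\nu}$ as nine copies of $\MM^3$. Let $\Pi_i$ be the orthogonal projection onto $\VV_i$, and put
\[
\Pi_-=\diag(\Pi_1,\Pi_2,\Pi_3,0,\dots,0),\qquad\Pi_+=\diag(0,0,0,\Pi_4,\dots,\Pi_9).
\]
Let $T$ be the $9\times9$ block matrix with $I$ on the diagonal, $2I$ below it and $0$ above it. Let $J=\frac12(T+T^\tp)$, all of whose blocks are $I$. For symmetric $\Delta$, define
\[
\Phi(\Delta)=T\Delta+\Delta T^\tp+100\Delta^2-J .
\]
Since $0\preceq J\preceq9I$ and $\|T\|\le\sqrt{153}<12.5$,
\begin{equation}\label{Phibound}
\Phi(\Delta)\succeq100\Delta^2-(9+25\|\Delta\|)I .
\end{equation}

\begin{lem}\label{lem:chain}
Fix $\kappa>0$. A separating form exists if and only if some symmetric $\Delta$ satisfies
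\begin{equation}\label{sandwich}
\Phi(\Delta)\prec0,\qquad-\kappa(I-\Pi_+)\prec\Delta\prec I-\Pi_- .
\end{equation}
For any such $\Delta$, the diagonal block $\Delta_{33}$ is separating.
\end{lem}

\begin{proof}
Restricting~\eqref{sandwich} to subspaces gives
\begin{equation}\label{cone}
T\Delta+\Delta T^\tp\prec0\text{ on }\ker J,\qquad\Delta\succ0\text{ on }\ran\Pi_+,\qquad\Delta\prec0\text{ on }\ran\Pi_- .
\end{equation}
Conversely, if $\Delta$ satisfies~\eqref{cone}, then $\varepsilon\Delta$ satisfies~\eqref{sandwich} for small $\varepsilon>0$. Indeed, if $N\succeq0$ and $M$ is positive definite on $\ker N$, a Schur complement shows that $N+\varepsilon M\succeq\delta\varepsilon I$ for some $\delta>0$ and all small $\varepsilon$. This also absorbs the term $100\varepsilon^2\Delta^2$.

The vectors in $\ker J$ are the differences $v=\eta'-\eta''$ with $\eta'=(\eta_1,\dots,\eta_8,0)$ and $\eta''=(0,\eta_1,\dots,\eta_8)$. For these, $T^\tp v=-(\eta'+\eta'')$. The first condition in~\eqref{cone} therefore reads
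\[
\eta''^\tp\Delta\eta''<\eta'^\tp\Delta\eta'\qquad\text{for all }(\eta_1,\dots,\eta_8)\ne0 .
\]
Taking one nonzero $\eta_i$ at a time gives $\Delta_{11}\succ\Delta_{22}\succ\dots\succ\Delta_{99}$. The other two conditions make $\Delta_{ii}$ negative definite on $\VV_i$ for $i\le3$ and positive definite on $\VV_i$ for $i\ge4$. So $\Delta_{33}$ is separating. If instead a separating $\Theta$ is given, then $\Delta=\diag(\Theta-\delta I,\Theta-2\delta I,\dots,\Theta-9\delta I)$ satisfies~\eqref{cone} for small $\delta>0$.
\end{proof}

The bounds in~\eqref{sandwich} will be imposed through the following standard comparison.

\begin{lem}\label{lem:compare}
Let $\mathcal F(Z)=AZ+ZA^\tp+ZQZ+N$, where $Q\succeq0$ and $N$ is symmetric. Suppose $Z_*$ is symmetric, $\mathcal F(Z_*)=0$, and $A_*=A+Z_*Q$ is antistable. Then $\mathcal F(Z)\prec0$ implies $Z\prec Z_*$, and $\mathcal F(Z)\prec0$ has solutions arbitrarily close to $Z_*$.
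\end{lem}

\begin{proof}
One has $\mathcal F(Z_*-S)=-A_*S-SA_*^\tp+SQS$. If this is negative definite, then $A_*S+SA_*^\tp\succ0$, so $S\succ0$. For the second claim take $S=\varepsilon\Sigma$, where $A_*\Sigma+\Sigma A_*^\tp=I$.
\end{proof}

\paragraph{Output feedback.} Let $x_1$ consist of the first three copies of $\MM^3$ and $x_2$ of the last six. Then $\Pi_-\preceq E^1$ and $\Pi_+\preceq E^2$. Set
\begin{gather*}
A=T-100I,\qquad Q=100(I+E^1),\qquad R=100(I+E^2)-3J,\\
B_2=\bmat{G&10E_2},\qquad C_2=\bmat{10E_1^\tp\\H},
\end{gather*}
with $G$ and $H$ still to be chosen. The matrices $A$, $B_2$, $C_2$ are block-lower-triangular, $A$ is Hurwitz, and $Q,R\succ0$. Direct expansion gives
\begin{equation}\label{threeric}
\begin{aligned}
\Ric_0(Z)&=\Phi(Z-I)+100ZE^1Z-GG^\tp,\\
\Ric_1(Z)&=\Phi(Z-I),\\
\Ric_2(Z)&=\Phi(Z-I)+100E^2-ZH^\tp HZ .
\end{aligned}
\end{equation}
Put $Z_+=2I-\Pi_-$ and $Z_-=\frac12(I+\Pi_+)$. Choose $G$ and $H$ so that $\Ric_0(Z_+)=0$ and $\Ric_2(Z_-)=0$, that is,
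\[
GG^\tp=\Phi(I-\Pi_-)+100Z_+E^1Z_+,\qquad Z_-H^\tp HZ_-=\Phi\bigl(-\tfrac12(I-\Pi_+)\bigr)+100E^2 .
\]
This is possible. By~\eqref{Phibound} and $Z_+E^1Z_+\succeq\Pi_-$, the right sides are at least $66I$ and $3.5I$ respectively.

Factor $R=BB^\tp$ and $Q=C^\tp C$, and take
\[
B_1=\bmat{B&0},\qquad D_{21}=\bmat{0&I},\qquad C_1=\bmat{C\\0},\qquad D_{12}=\bmat{0\\I}.
\]
Then (A1)--(A4) hold. Using $Z_-^{-1}=2I-\Pi_+$,
\begin{align*}
A+Z_+Q&=T+100\bigl(Z_+(I+E^1)-I\bigr),\\
A+RZ_-^{-1}&=T+100\bigl((I+E^2)Z_-^{-1}-I\bigr)-3JZ_-^{-1}.
\end{align*}
Both matrices in large parentheses are symmetric and at least $I$. Also $T+T^\tp\succeq0$ and $\|3JZ_-^{-1}\|\le54$. So both left sides have positive definite symmetric part, and are antistable. Apply Lemma~\ref{lem:compare} to $\Ric_0$, and also to
\[
P\,\Ric_2(P^{-1})\,P=A^\tp P+PA+PRP+Q-C_2^\tp C_2
\]
at $P=Z_-^{-1}$. The result is the following property.
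\begin{enumerate}
\item[\bf(O)] Positive definite solutions of $\Ric_0(Z_0)\prec0$ and $\Ric_2(Z_2)\prec0$ satisfy $Z_0\prec Z_+$ and $Z_2\succ Z_-$. Such solutions exist arbitrarily close to $Z_+$ and $Z_-$.
\end{enumerate}
The classical AREs are solved by $X=Z_+^{-1}=\frac12(I+\Pi_-)$ and $Y=Z_-$. These solutions are stabilizing, since their closed-loop matrices are similar to $-(A+Z_+Q)^\tp$ and $-(A+RZ_-^{-1})^\tp$. Moreover $XY=\frac14(I+\Pi_-+\Pi_+)$. Thus $\rho(XY)=\frac12$, and the unstructured problem is feasible by~\cite{dgkf}.

\paragraph{State feedback.} Now let $x_1$ and $x_2$ each lie in $\R^{27\nu}$. Put $Z_b=I-\Pi_+$ and $T_b=T-100Z_b$, and set
\begin{gather*}
A=\bmat{0&0\\-T_b&T_b},\qquad Q=100\bmat{2I&-I\\-I&I},\qquad R=\bmat{100I&0\\0&R_{22}},\qquad B_2=\bmat{G&10E_2},\\
R_{22}=100I+100Z_b-J-TZ_b-Z_bT^\tp\succeq66I .
\end{gather*}
Expansion, using $Z_b^2=Z_b$, gives
\begin{equation}\label{sfric}
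\Ric_s(Z_b+\Delta)=\Phi(\Delta).
\end{equation}
Define
\[
S=Z_b+I-\Pi_-\succeq I,\qquad Z_+=\bmat{I&I\\I&I+S},\qquad\Lambda=\bmat{I&0\\-I&I}.
\]
Then $\Lambda A\Lambda^{-1}=\diag(0,T_b)$, $\Lambda Z_+\Lambda^\tp=\diag(I,S)$ and $Q=100\Lambda^\tp\Lambda$. The equation $\Ric_0(Z_+)=0$ becomes
\[
\Lambda GG^\tp\Lambda^\tp=\bmat{200I&-100I\\-100I&100I+\Phi(I-\Pi_-)} .
\]
The lower right block is at least $66I$ by~\eqref{Phibound}, so the right side is positive definite. Choose $G$ to solve this equation. Obtain $B_1$ by factoring the two blocks of $R$ separately, and $C_1$, $D_{12}$ as before. Since $Q$, $R$ and $GG^\tp$ are positive definite, this is a state-feedback plant.

The matrix $A+Z_+Q$ is similar to $\diag\bigl(100I,\,T+100(I-\Pi_-)\bigr)$. This is block-triangular with positive definite diagonal blocks, hence antistable. Lemma~\ref{lem:compare} gives the following property.
\begin{enumerate}
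\item[\bf(S)] Solutions of $\Ric_0(Z_0)\prec0$ satisfy $Z_0\prec Z_+$, and exist arbitrarily close to $Z_+$.
\end{enumerate}

\paragraph{Cost of the construction.} Apart from factoring positive definite matrices, only arithmetic and Gaussian elimination were used. Taking Cholesky factors proves Theorem~\ref{thm:embed}(iii).

For rational data, use an $LDL^\tp$ decomposition instead. Write each pivot $a/b$ as $ab/b^2$, and expand the integer $ab$ in binary. Every power of two is a square or a sum of two equal squares. This gives a rectangular rational factor in polynomial time. The maps $\Ric_j$ and $\Ric_s$ do not depend on which factors are chosen.

\section{Proofs of the main results}\label{sec:proof}

The two directions of Theorem~\ref{thm:embed}(i) are treated first. The second one also proves part~(ii).

\paragraph{Proof of sufficiency.} Suppose $\LL$ has a solution. By Lemmas~\ref{lem:sep} and~\ref{lem:chain}, \eqref{sandwich} is solvable for every $\kappa>0$.

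For output feedback, take $\kappa=\frac12$ and $Z_1=I+\Delta$. Then $\Ric_1(Z_1)\prec0$ and $Z_-\prec Z_1\prec Z_+$. Property (O) supplies $Z_0$ and $Z_2$ as required by Theorem~\ref{thm:scherer}.

For state feedback, take $\kappa=1$ and $Z_s=Z_b+\Delta$. Then $\Ric_s(Z_s)\prec0$ and $0\prec Z_s\prec S$. A Schur complement gives $Z_+\succ\diag(0,Z_s)$, and (S) supplies $Z_0$. In both cases the plant is feasible.\qed

\paragraph{Proof of necessity.} The matrices of Theorem~\ref{thm:scherer} must be extracted from a controller by a small formula. The Schur complements used for this are those of~\cite{scherer}.

\begin{lem}\label{lem:extract}
From a plant and an admissible controller of order at most $n_K$, a Riccati formula of size $2(n+n_K)$ computes matrices $0\prec P_0\preceq P_1\preceq P_2$ with the following property. For an output-feedback plant, $\Ric_j(P_j^{-1})\prec0$ for $j=0,1,2$. For a state-feedback plant, $\Ric_0(P_0^{-1})\prec0$ and $\Ric_s(P_s^{-1})\prec0$, where $P_s=E_2^\tp P_1E_2$.
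\end{lem}

\begin{proof}
Pass to a minimal realization of the controller. Choose coordinates $(\xi_1,\xi_2)$ in which $\{\xi_1=0\}$ is the subspace reachable from $y_2$. Since $\mathcal K_{12}=0$, both $\dot\xi_1$ and $u_1$ depend only on $\xi_1$ and $y_1$. These steps use only Gaussian elimination.

Let the closed loop have state $\chi=(x,\xi_1,\xi_2)$ and realization $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$. Then $\|\mathsf D\|<1$. Put
\[
\tilde A=\mathsf A+\mathsf B(I-\mathsf D^\tp\mathsf D)^{-1}\mathsf D^\tp\mathsf C,\quad
\tilde R=\mathsf B(I-\mathsf D^\tp\mathsf D)^{-1}\mathsf B^\tp,\quad
\tilde Q=\mathsf C^\tp(I-\mathsf D\mathsf D^\tp)^{-1}\mathsf C .
\]
By the bounded real lemma~\cite{zdg}, the ARE $\tilde A^\tp\mathsf X+\mathsf X\tilde A+\mathsf X\tilde R\mathsf X+\tilde Q=0$ has a stabilizing solution $\mathsf X_0\succeq0$. This is the only eigenvalue problem needed. With $A_0=\tilde A+\tilde R\mathsf X_0$, solve $A_0\Sigma+\Sigma A_0^\tp+\tilde R+I=0$, and put $\mathsf X=\mathsf X_0+\Sigma^{-1}\succ0$. At $\mathsf X$, the left side of the ARE equals $-\Sigma^{-2}$. Completing the square in $w$ gives
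\begin{equation}\label{diss}
2\chi^\tp\mathsf X\dot\chi+|z|^2-|w|^2<0\qquad\text{for all }\chi\ne0\text{ and all }w .
\end{equation}
Define the Schur complements $P_j$ by
\[
x^\tp P_jx=\min\{\chi^\tp\mathsf X\chi:\ \chi=(x,\xi_1,\xi_2),\ \xi_i=0\text{ for }i\le j\}.
\]
They are positive definite and nondecreasing in $j$. At the minimizer, the $x$-component of $\mathsf X\chi$ is $P_jx$, and its $\xi_i$-components vanish for $i>j$.

For output feedback, take this minimizer for some $x\ne0$, and choose $w=B_1^\tp P_jx-D_{21}^\tp F_jC_2x$. By (A4),
\[
F_jy=0,\qquad B_1w=RP_jx,\qquad|w|^2=x^\tp(P_jRP_j+C_2^\tp F_jC_2)x .
\]
Hence $u_i=0$ and $\dot\xi_i=0$ for $i\le j$, so $\chi^\tp\mathsf X\dot\chi=x^\tp P_j\dot x$. Also $|z|^2=x^\tp Qx+|u|^2$ by (A3), and $F_ju=0$ implies
\[
2x^\tp P_jB_2u+|u|^2\ge-x^\tp P_jB_2(I-F_j)B_2^\tp P_jx .
\]
Substitution in~\eqref{diss} yields $x^\tp P_j\Ric_j(P_j^{-1})P_jx<0$.

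For state feedback, the case $j=0$ is unchanged. Next take the minimizer for $j=1$ at $x=(0,x_2)$ with $x_2\ne0$, and choose $w=B_1^\tp E_2P_sx_2$. Then $y_1$, $u_1$, $\dot\xi_1$ and $\dot x_1$ all vanish, so $\chi^\tp\mathsf X\dot\chi=x_2^\tp P_s\dot x_2$. The same calculation gives $\Ric_s(P_s^{-1})\prec0$.
\end{proof}

Now let an admissible controller be given for one of the plants of Section~\ref{sec:construct}.

For output feedback, (O) gives $Z_-\prec P_2^{-1}\preceq P_1^{-1}\preceq P_0^{-1}\prec Z_+$. By~\eqref{threeric}, $\Delta=P_1^{-1}-I$ satisfies~\eqref{sandwich} with $\kappa=\frac12$.

For state feedback, (S) gives $P_s\succeq E_2^\tp P_0E_2\succ E_2^\tp Z_+^{-1}E_2=S^{-1}$. By~\eqref{sfric}, $\Delta=P_s^{-1}-Z_b$ satisfies~\eqref{sandwich} with $\kappa=1$.

In both cases $\Delta_{33}$ is separating, and Lemma~\ref{lem:sep} computes a solution of $\LL$. This completes the proof of Theorem~\ref{thm:embed}.\qed

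\paragraph{Proof of Theorem~\ref{thm:complete}.} By Theorem~\ref{thm:scherer}, feasibility of a plant is a strict inequality $M_0+\sum_ix_iM_i\succ0$. This is equivalent to feasibility of $tM_0+\sum_ix_iM_i\succeq I$ with $t\ge1$, which gives one reduction.

For the other, let $M_0+\sum_ix_iM_i\succeq0$ be given. If it has a solution, it has one with all $|x_i|\le2^{2^{k-1}}$, where $k\ge1$ is a fixed polynomial in the bit length of the input~\cite{pk}. In the variables $x$, $a_0,\dots,a_{k-1}$, $b_0,\dots,b_k$, form the block-diagonal matrix with blocks
\[
b_kM_0+\sum_ix_iM_i,\qquad\bmat{b_0&x_i\\x_i&b_0}\ (\text{all }i),\qquad\bmat{a_j&b_j\\b_j&2b_{j+1}}\ (0\le j<k),\qquad\Bigl(4b_0-\sum_ja_j\Bigr)I_2 .
\]
Let $\mathcal M$ be the linear space of these matrices. The claim is that $\mathcal M$ contains a nonzero positive semidefinite matrix exactly when the given inequality is feasible.

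Suppose all blocks are positive semidefinite. Then $b_k\ge0$. If $b_k=0$, then successively $b_{k-1}=\dots=b_0=0$, $x=0$ and $a=0$. So a nonzero matrix has $b_k>0$, and $x/b_k$ is a solution. Conversely, take a solution $x$ obeying the bound above. Put $\eta_j=2^{2^j}$, $b_k=1$, $b_j=2\eta_jb_{j+1}$ and $a_j=\eta_jb_j$. Then $2a_jb_{j+1}=b_j^2$ and $b_0\ge\eta_{k-1}\ge|x_i|$. Also $a_j=2a_{j+1}$, so $\sum_ja_j\le2a_0=4b_0$. This proves the claim.

Let $\LL$ be the orthogonal complement of $\mathcal M$ among symmetric matrices with these blocks. By the separation theorem, $\LL$ has a solution exactly when $\mathcal M$ contains no nonzero positive semidefinite matrix. So the rational plants of Theorem~\ref{thm:embed} are feasible exactly when the given inequality is infeasible.\qed

\paragraph{Proof of Theorem~\ref{thm:noformula}.} A single strict LMI gives no algebraic obstruction, because its solution set is open. A family of LMIs is used instead, whose solutions are forced to approach a number that no small formula can reach, even in a limit.

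Put $q=2^k$. Choose $c>0$ transcendental over the field generated by the finitely many constants of the given formula, and let $\mathbb K_0$ be generated by these constants and $c$. Let $\alpha>1$ be a real root of
\[
\varphi(\zeta)=\zeta^q-\zeta-c .
\]
The polynomial $\zeta^q-\zeta$ has $q-1$ simple critical points with distinct critical values. By Hilbert's theorem on such polynomials~\cite[Section~4.4]{serre}, the Galois group of $\varphi$ over $\mathbb K_0$ is the symmetric group $\mathfrak S_q$.

\begin{lem}\label{lem:limit}
Suppose a Riccati formula of size $\sigma$, with constants in $\mathbb K_0$, maps each $\tau>0$ to a number $h(\tau)$. If $h(\tau)\to\alpha$ as $\tau\downarrow0$, then $\sigma\ge q$.
\end{lem}

\begin{proof}
All computed numbers are semialgebraic functions of $\tau$. Such a function has constant sign for small $\tau>0$, and has a limit at $0$ if it is bounded there~\cite{bpr}. The tree is finite, so all small $\tau$ follow the same path.

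Work in the field of germs at $0^+$ of complex functions with semialgebraic real and imaginary parts. Start from $\mathbb F_0=\mathbb K_0(\tau)$, adjoin $\sqrt{-1}$, and then adjoin the eigenvalues met along the path, one at a time. This gives fields $\mathbb F_0\subset\dots\subset\mathbb F_e$ with $[\mathbb F_{j+1}:\mathbb F_j]\le\sigma$ and $h\in\mathbb F_e$.

Let $\mathbb K_j\subset\mathbb C$ be the field of limits of the bounded germs in $\mathbb F_j$. For $j=0$ this is the field $\mathbb K_0$ already defined, and $\alpha\in\mathbb K_e$. Any $\sigma+1$ bounded germs in $\mathbb F_{j+1}$ satisfy a nontrivial linear relation over $\mathbb F_j$. Divide it by the coefficient whose modulus is largest for small $\tau$, and let $\tau\downarrow0$. The result is a nontrivial relation over $\mathbb K_j$ between the limits. Hence $[\mathbb K_{j+1}:\mathbb K_j]\le\sigma$.

Write $\mathbb K_{j+1}=\mathbb K_j(\beta_j)$. Put $\mathbb L_0=\mathbb K_0$, and let $\mathbb L_{j+1}$ be the splitting field over $\mathbb L_j$ of the minimal polynomial of $\beta_j$ over $\mathbb K_j$. Then $\mathbb K_j\subset\mathbb L_j$, and $\mathbb L_{j+1}/\mathbb L_j$ is Galois of degree at most $\sigma!$. Let $\Gamma_j$ be the Galois group of $\varphi$ over $\mathbb L_j$. It follows that $\Gamma_{j+1}$ is normal in $\Gamma_j$, with index at most $\sigma!$.

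Suppose $\sigma<q$, so that $\sigma!<q!/2$. Since $q\ge5$, every nontrivial normal subgroup of $\mathfrak S_q$ or of the alternating group contains the alternating group. By induction, so does every $\Gamma_j$. Then $\varphi$ is irreducible over $\mathbb L_e$, which contradicts $\alpha\in\mathbb L_e$.
\end{proof}

To build the family, consider tuples $(t,\eta_0,\dots,\eta_k,a_0,\dots,a_{k-1},b_0,\dots,b_k)$ subject to
\begin{equation}\label{lin}
\eta_k=\eta_0+ct,\qquad2b_0-2b_k=t,\qquad\sum_ja_j+2cb_k=\eta_0 .
\end{equation}
For $0\le j<k$, put
\[
M_j=\bmat{t&\eta_j\\\eta_j&\eta_{j+1}},\qquad N_j=\bmat{a_j&-b_j\\-b_j&2b_{j+1}} .
\]
Let $\LL_\tau$ be the space of block-diagonal matrices with the $2k+1$ blocks $tI_2$, $M_j+\tau tI_2$ and $N_j+\tau tI_2$. Its size is $\nu=4(2k+1)$, so its plants have the state dimensions in the theorem.

For two tuples with $t=t'=1$ that satisfy the first two equations of~\eqref{lin}, telescoping gives
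\begin{equation}\label{pair}
\sum_j\ip{M_j}{N_j'}=\sum_ja_j'-2b_0'\eta_0+2b_k'\eta_k=\sum_ja_j'+2cb_k'-\eta_0 .
\end{equation}
Define a particular tuple by
\[
t^*=1,\quad\eta_j^*=\alpha^{2^j},\quad b_k^*=\frac1{2(q\alpha^{q-1}-1)},\quad b_j^*=2\eta_j^*b_{j+1}^*,\quad a_j^*=\eta_j^*b_j^* .
\]
It satisfies the first equation of~\eqref{lin} because $\varphi(\alpha)=0$, and the second because $b_0^*=q\alpha^{q-1}b_k^*$. Moreover,
\[
M_j^*=\bmat{1\\\eta_j^*}\bmat{1\\\eta_j^*}^\tp\succeq0,\qquad
N_j^*=2b_{j+1}^*\bmat{\eta_j^*\\-1}\bmat{\eta_j^*\\-1}^\tp\succeq0,\qquad\ip{M_j^*}{N_j^*}=0 .
\]
So~\eqref{pair} gives the third equation as well. This tuple provides a solution of $\LL_\tau$ for every $\tau>0$.

Now take any solution of $\LL_\tau$. It has $t>0$, and may be scaled so that $t=1$. Then $M_j\succ-\tau I$ and $N_j\succ-\tau I$, and~\eqref{lin}--\eqref{pair} give
\[
\alpha-\eta_0=\sum_j\ip{M_j}{N_j^*}\ge-\tau\sum_j\tr N_j^*,\qquad
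\eta_0-\alpha=\sum_j\ip{M_j^*}{N_j}\ge-\tau\sum_j\tr M_j^* .
\]
Thus $\eta_0/t\to\alpha$ as $\tau\downarrow0$, whichever solutions are chosen.

Finally, compose three formulas. The first, from Theorem~\ref{thm:embed}(iii), maps $\tau$ to the plant of $\LL_\tau$, which is feasible. The second is the given formula, which returns an admissible controller. The third, from Theorem~\ref{thm:embed}(ii), returns a solution of $\LL_\tau$, and hence the ratio $\eta_0/t$ of two of its entries. The composite has constants in $\mathbb K_0$ and size $\max\{s,2(n+n_K)\}$, and its output tends to $\alpha$. By Lemma~\ref{lem:limit}, this size is at least $q=2^k$.\qed

\begin{thebibliography}{99}\small

\bibitem{bajaj} C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.}, 3:177--191, 1988.

\bibitem{bdeg} M.~J. Bannister, W.~E. Devanny, D.~Eppstein, and M.~T. Goodrich. The Galois complexity of graph drawing. \emph{J. Graph Algorithms Appl.}, 19:619--656, 2015.

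\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{bt} V.~Blondel and J.~N. Tsitsiklis. NP-hardness of some linear control design problems. \emph{SIAM J. Control Optim.}, 35:2118--2127, 1997.

\bibitem{davis} C.~Davis. Generators of the ring of bounded operators. \emph{Proc. Amer. Math. Soc.}, 6:970--972, 1955.

\bibitem{dgkf} J.~C. Doyle, K.~Glover, P.~P. Khargonekar, and B.~A. Francis. State-space solutions to standard $\Htwo$ and $\Hinf$ control problems. \emph{IEEE Trans. Automat. Control}, 34:831--847, 1989.

\bibitem{ga} P.~Gahinet and P.~Apkarian. A linear matrix inequality approach to $\Hinf$ control. \emph{Int. J. Robust Nonlinear Control}, 4:421--448, 1994.

\bibitem{lessard} L.~Lessard. State-space solution to a minimum-entropy $\Hinf$-optimal control problem with a nested information constraint. In \emph{IEEE Conference on Decision and Control}, 2014. arXiv:1403.5020.

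\bibitem{ll} L.~Lessard and S.~Lall. Optimal control of two-player systems with output feedback. \emph{IEEE Trans. Automat. Control}, 60:2129--2144, 2015.

\bibitem{megretski} A.~Megretski. H-infinity optimal decentralized matching model is not always rational. arXiv:1305.5856, 2013.

\bibitem{nrs} J.~Nie, K.~Ranestad, and B.~Sturmfels. The algebraic degree of semidefinite programming. \emph{Math. Program.}, 122:379--405, 2010.

\bibitem{pk} L.~Porkolab and L.~Khachiyan. On the complexity of semidefinite programs. \emph{J. Global Optim.}, 10:351--365, 1997.

\bibitem{ramana} M.~V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.}, 77:129--162, 1997.

\bibitem{scherer} C.~W. Scherer. Structured $\Hinf$-optimal control for nested interconnections: a state-space solution. \emph{Systems Control Lett.}, 62:1105--1113, 2013. arXiv:1305.1746 (the numbering used here).

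\bibitem{serre} J.-P. Serre. \emph{Topics in Galois Theory}. Jones and Bartlett, 1992.

\bibitem{shah} P.~Shah and P.~A. Parrilo. $\Htwo$-optimal decentralized control over posets: a state-space solution for state-feedback. \emph{IEEE Trans. Automat. Control}, 58:3084--3096, 2013.

\bibitem{swigart} J.~Swigart and S.~Lall. An explicit state-space solution for a decentralized two-player optimal linear-quadratic regulator. In \emph{American Control Conference}, 2010.

\bibitem{tanaka} T.~Tanaka and P.~A. Parrilo. Optimal output feedback architecture for triangular LQG problems. arXiv:1403.4330, 2014.

\bibitem{tv} S.~P. Tarasov and M.~N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. \emph{Discrete Appl. Math.}, 156:2070--2078, 2008.

\bibitem{zdg} K.~Zhou, J.~C. Doyle, and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}

\end{document}
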